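# The Price of Agreement in Zero-shot Machine Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement-based training asks a multilingual model to translate two parallel sentences identically into every other language. Its zero-shot guarantee assumes that the resulting loss is small. In this paper, we ask how small that loss can be made, given $k$ languages and a translation graph on each of whose edges the best supervised loss is at most $\varepsilon$ bits. We call the unavoidable excess the *price of agreement* and show that

(i) averaged over edges, its largest possible value is $\frac{\varepsilon}{2}\log\frac1\varepsilon+O(\varepsilon)$ for small $\varepsilon$ and $2\log\varepsilon+O(1)$ for large $\varepsilon$, even with no bound on $k$;

(ii) on the worst edge it is unbounded for every $\varepsilon>0$, and the loss can approach that of blind guessing; and

(iii) with $D=\log k/\log(1/\varepsilon)$, the largest worst-edge price is $(1+o(1))\log D$ for fixed $\varepsilon\le\frac12$, but $\frac23\log D+O(1)$ for $\varepsilon\le D^{-3}$.

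The worst-edge obstruction disappears on trees. For English-centric data we compute the average price exactly.

## 1 Introduction

A multilingual translation model trained on a few language pairs can often translate between pairs for which it saw no data (Johnson et al., 2017). Standard training does not constrain these zero-shot directions, so their quality is unreliable.

Al-Shedivat and Parikh (2019) addressed this with an *agreement-based likelihood*. It rewards a model for translating two parallel sentences into each other, and for sending both to the same sentences in all remaining languages. They argued that a small agreement-based loss gives zero-shot consistency on any translation graph spanned by the supervised edges.

This leaves a prior question: **when does any model have a small agreement-based loss?** For the supervised loss, the true conditional distributions are optimal. For agreement they can be very poor, because two independent samples from the truth must coincide in every auxiliary language. A good model has to commit to particular translations, and each language's commitments must suit all of its neighbours at once.

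In this work, we answer the question for unrestricted models and arbitrary distributions. First, we show that agreement is cheap on average over the graph, and determine its cost with sharp leading constants. Next, we show that it cannot always be achieved on every edge. However little ambiguity each corpus has, cycles can force an edge on which the model does essentially no better than chance. We determine how this obstruction grows with the number of languages, and find two regimes with different leading constants. Concentration of measure governs one and topology the other.

Finally, we show that the obstruction vanishes if the graph is a tree or if no sentence is too frequent. All results concern population losses, and we report no experiments.

## 2 Related work

Agreement-based learning is due to Liang et al. (2006, 2008). Garcia et al. (2020) related its multilingual form to cross-translation. Zhao et al. (2020) proved an impossibility theorem for language-invariant representations. Their lower bound comes from corpora with different marginals on a shared language, and vanishes when all corpora come from one joint distribution. All of our lower bounds hold in that case.

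Our upper bounds start from correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002; Bavarian et al., 2020). Putting power-law weights on a shared random list is the method of one-shot channel simulation (Harsha et al., 2010; Li and El Gamal, 2018; Li and Anantharam, 2021). The upper half of Theorem 1 adapts it directly. A logarithmic overhead is known to be necessary there (Braverman and Garg, 2014), but that bound concerns message length. Two models can gain by overlapping on many outputs, so the lower half of Theorem 1 needs a different argument.

Replacing shared randomness by a few fixed seeds goes back to Newman (1991). Haramaty and Sudan (2016) obtained a doubly logarithmic upper bound for deterministic compression with uncertain priors, and Hopkins and Moran (2025) related random bits to replication probability. For agreement, we find that mixing seeds is optimal to first order in one regime and can be beaten in another.

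The closest lower bounds are topological limits on replicable learning (Chase et al., 2023, 2024; Blondal et al., 2026). They bound the largest output probability or the size of an output list. We borrow their idea of mapping a sphere into a complex of likely outputs. We combine it with a fractional moment, which yields an agreement probability near $1/p^2$ for languages of $p$ sentences. Bounding the largest output probability by $1/p$ would give only half of the resulting loss. To our knowledge, the optimal value of the agreement-based loss has not been studied before.

## 3 Background

### 3.1 Notation

Logarithms are in base 2, and constants in $O(\cdot)$ are absolute. The binary entropy $h$ satisfies $4t(1-t)\le h(t)\le2\sqrt t$.

**Languages.** Language $i\in\{1,\dots,k\}$ has a finite set $S_i$ of sentences. A tuple of equivalent sentences $X=(X_1,\dots,X_k)$ has law $P$ on $W=\prod_iS_i$. Every sentence has positive marginal probability.

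**Corpora.** The supervised pairs are the edges $\mathcal E_s$ of a connected graph on the languages. We call $P$ together with this graph a *system*. The *ambiguity* of a pair is
$$d_{ij}=H(X_j\mid X_i)+H(X_i\mid X_j).$$
This is the least possible supervised cross-entropy, summed over the two directions. It satisfies the triangle inequality. A system is *$\varepsilon$-ambiguous* if $d_{ij}\le\varepsilon$ on every edge.

**Translation.** A *model* $Q$ assigns to each $x\in S_i$ a distribution $Q_{i,x}$ on the tuples $w\in W$ with $w_i=x$. These tuples need not lie in the support of $P$.

### 3.2 Agreement-based loss

The expected negative agreement-based likelihood (Al-Shedivat and Parikh, 2019, Eq. 6) is
$$\mathcal L_{ij}(Q)=\mathbb E\big[-\log\langle Q_{i,X_i},Q_{j,X_j}\rangle\big],\qquad \langle q,q'\rangle=\sum_wq(w)q'(w).\tag{1}$$
Since $\langle Q_{i,x},Q_{j,y}\rangle\le Q_{i,x}(w_j=y)\,Q_{j,y}(w_i=x)$, this loss is at least the model's supervised cross-entropy. In particular, $\mathcal L_{ij}\ge d_{ij}$.

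Those authors go on to factorize the model over target languages and apply Jensen's inequality (their Eqs. 7 and 8). Both steps can only increase the optimal loss, so our lower bounds apply to those objectives too. Our upper bounds concern (1).

### 3.3 Models as interlinguas

It is easier to construct models over abstract labels than over tuples.

**Lemma 1.** *Give each sentence $x\in S_i$ a nonnegative vector $q_{i,x}$ of total mass at most one on a countable set of labels. Suppose different sentences of the same language have disjoint supports. Then some model satisfies $\langle Q_{i,x},Q_{j,y}\rangle\ge\langle q_{i,x},q_{j,y}\rangle$ for all pairs of sentences.*

*Proof.* Map each label to a tuple whose $i$-th entry is the sentence of language $i$ using that label, or is arbitrary if there is none. Push the vectors forward and add any missing mass to admissible tuples. Neither operation decreases an inner product. ∎

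## 4 Attainability & the price of agreement

We measure what agreement costs beyond supervised translation.

**Definition 1 (Price of Agreement).** The *mean price* and the *worst-edge price* of a system are, respectively,
$$\inf_Q\frac1{|\mathcal E_s|}\sum_{ij\in\mathcal E_s}\big(\mathcal L_{ij}(Q)-d_{ij}\big)\qquad\text{and}\qquad\inf_Q\max_{ij\in\mathcal E_s}\big(\mathcal L_{ij}(Q)-d_{ij}\big).$$
Let $\Phi(\varepsilon)$ be the supremum of the mean price over all $\varepsilon$-ambiguous systems. Let $\Psi(k,\varepsilon)$ be the supremum of the worst-edge price over those with at most $k$ languages.

Training minimizes the mean, whereas a guarantee along an arbitrary path needs control of every edge. To see the connection, draw $W_i\sim Q_{i,X_i}$ independently given $X$. Then $\Pr(W_i\ne W_j)\le(\ln2)\,\mathcal L_{ij}$. If the draws coincide along a path from $i$ to $l$, the $l$-th entry of $W_i$ is $X_l$. Hence the zero-shot error probability is at most $\ln 2$ times the sum of the losses on that path.

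We use error probability here because (1) alone does not bound zero-shot cross-entropy. On the path $1$–$2$–$3$, let $X_1,X_2$ be constant and let $X_3$ be Bernoulli$(\delta)$. Let language 1 always predict $X_3=0$, and use the true conditionals elsewhere. Both edge losses tend to zero with $\delta$, while the cross-entropy from 1 to 3 is infinite. Our results do not rely on the consistency theorem of Al-Shedivat and Parikh.

## 5 Approach

### 5.1 Agreement on average

Consider a star with a constant hub and independent Bernoulli$(\delta)$ leaves. The true conditionals have excess loss $-(k-2)\log(1-2\delta+2\delta^2)$ on every edge, which is linear in $k$.

A better model fixes one long list of tuples drawn from $P$. Given a sentence, it outputs one of the first few listed tuples that contain it. Two parallel sentences find a common tuple early in their lists, and that tuple settles all auxiliary languages at once. With suitable weights, this attains the best possible general bound.

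**Theorem 1 (Mean Price).** *For $0<\varepsilon\le\frac12$,*
$$\tfrac\varepsilon2\log\tfrac1\varepsilon-2\varepsilon\ \le\ \Phi(\varepsilon)\ \le\ \tfrac\varepsilon2\log\tfrac1\varepsilon+5\varepsilon .$$
*For $\varepsilon\ge2$,*
$$2\log\varepsilon-25\ \le\ \Phi(\varepsilon)\ \le\ 2\log(1+\varepsilon)+1,$$
*and the last upper bound holds for every $\varepsilon>0$.*

For the proof, see Appendices A.1 and A.2. The second regime covers long sentences with many valid translations. There, agreement in all languages adds only a logarithmic term to the supervised loss.

### 5.2 Agreement on every edge

A fixed list may serve a few edges badly, and in general no model avoids this. Informally, follow the most likely translation of a sentence around a long cycle. Each step is almost certain, yet the walk can return to a different sentence. The preferred tuple must therefore change somewhere. In higher-dimensional graphs, many such changes are forced to meet.

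**Theorem 2 (Chance-level Agreement).** *Let $p$ be prime, let $m\ge1$ be an integer, and let $0<\varepsilon\le\frac12$. There is an $\varepsilon$-ambiguous system with $p$ equally likely sentences per language and $\log k=O(m^2p^3\log(p/\varepsilon))$ in which every model has an edge with*
$$\mathcal L_{ij}\ \ge\ 2\log p-2\log(1+1/m)-\varepsilon .$$

For comparison, $2\log p$ is the supervised loss of a translator that ignores its input. The proof is in Appendix A.3. The next theorem shows that $p^3$ is the right order in the size of this example.

**Theorem 3 (Worst-edge Price).** *Let $0<\varepsilon\le\frac12$ and $D=\log k/\log(1/\varepsilon)\ge4$.*

*(a) In all cases, $\frac23\log D-O(\log\log D)\le\Psi(k,\varepsilon)\le\log D+O(1)$.*

*(b) Also $\Psi(k,\varepsilon)\ge\log D-O(\log\frac1\varepsilon+\log\log D)$. Hence, for fixed $\varepsilon$ and $k\to\infty$,*
$$\Psi(k,\varepsilon)=(1+o(1))\log\log k .$$

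*(c) If $\varepsilon\le D^{-3}$, then*
$$\Psi(k,\varepsilon)=\tfrac23\log D+O(1).$$

The constant $\frac23$ balances two strategies. For sentences of probability below $1/M$, the failures of a random list average out, so mixing about $D/M$ lists suffices. This costs $\log(D/M)$ bits. Each language has at most $M$ other sentences. When $\varepsilon$ is small, these can be numbered consistently on large clusters, and an algebraic design joins the clusters at a cost of $2\log M$ bits. The costs are equal at $M=D^{1/3}$. Appendices A.4 and A.5 give the proof.

### 5.3 Conditions that remove the obstruction

The obstruction needs both cycles and frequent sentences. Write $\zeta(s)=\sum_{r\ge1}r^{-s}$.

**Theorem 4 (Trees and Rare Sentences).**

*(a) If the graph is a tree, the upper bounds of Theorem 1 hold for the worst-edge price. The model is explicit and uses only the bilingual distributions on the edges.*

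*(b) Suppose every sentence has probability at most $p_*$. For each $s>1$, some model satisfies*
$$\mathcal L_{ij}\le s\,(d_{ij}+4p_*\log k)+2\log\zeta(s)$$
*simultaneously for all pairs $i\ne j$, supervised or zero-shot.*

For example, if $\varepsilon'=\varepsilon+4p_*\log k\le\frac14$, taking $s=\log(1/\varepsilon')$ gives loss $O(\varepsilon'\log(1/\varepsilon'))$ on every edge. The model in (b) is built from the full law $P$. See Appendix A.6.

## 6 Examples

### 6.1 English-centric data

Let the graph be a star with hub $0$, and let $J$ be a uniformly random leaf, independent of $X$. Order the sentences of language $J$ by decreasing probability given $X_0$, and let $R$ be the rank of $X_J$.

**Proposition 1.** *The mean price of a star is exactly $I(J;R\mid X_0)$.*

The proof is in Appendix A.6. Agreement is therefore free precisely when, for each English sentence, all target languages have the same sorted translation probabilities. Suppose every English sentence has two equally likely French translations and two equally likely German ones. Then the price is zero. If the German translation is instead unique, the price rises to $h(\frac14)-\frac12\approx0.31$ bits.

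### 6.2 A single cycle

Let $Z$ be uniform on $\mathbb Z_{2k}$, where $k\ge3$, and put $A_m=\{m+1,\dots,m+k\}$. Language $m\bmod k$ reports which of the complementary arcs $A_m,A_{m+k}$ contains $Z$. Joining consecutive languages gives a cycle with ambiguity $2h(1/k)$ on each edge.

Write $Q_m$ for the model's distribution on input $A_m$. Two distributions with inner product above $\frac12$ must give mass above $\frac12$ to the same tuple. Since $Q_0$ and $Q_k$ have disjoint supports, some $m$ has $\langle Q_m,Q_{m+1}\rangle\le\frac12$. That pair of sentences occurs with probability $(k-1)/(2k)$, so its edge has loss at least $(k-1)/(2k)$. This is a discrete form of the one-half barrier of Chase et al. (2023).

Thus nearly half a bit is unavoidable although the ambiguity tends to zero. If any one corpus is deleted, Theorem 4(a) gives loss $O(\log^2k/k)$ on all remaining edges.

## 7 Conclusion

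We studied how small the agreement-based loss can be. Averaged over corpora, its excess over the supervised optimum is bounded independently of the number of languages. On the worst corpus the excess can grow like $\log\log k$, so low ambiguity and a connected graph do not ensure that agreement on every edge is possible.

We have not determined the leading constant of $\Psi$ between the regimes of Theorem 3(b) and (c), where our bounds place it between $\frac23$ and $1$. Matching upper bounds for factorized models and for the Jensen surrogate are also left open.

## A Appendices

For a pair $(x,y)\in S_i\times S_j$ of positive probability, write
$$a=P(y\mid x),\qquad b=P(x\mid y),\qquad\sigma=\log\tfrac1{ab},$$
so that $\mathbb E\sigma=d_{ij}$. The symbol $\mathbb E$ averages over sentences. The symbols $\mathbf E$ and $\mathbf P$ refer to randomness used in constructing a model. All constructions use Lemma 1.

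### A.1 Upper bounds on the mean price

Draw an infinite i.i.d. sequence of tuples from $P$, and use their indices as labels. The *list* of a sentence is the subsequence of tuples containing it. Each sentence gives weight $u_r$ to the $r$-th label in its list, where $\sum_ru_r=1$.

Let the first tuple containing both $x$ and $y$ have positions $R$ and $R'$ in their lists. Then
$$-\log\langle q_{i,x},q_{j,y}\rangle\le-\log u_R-\log u_{R'}.\tag{2}$$
The position $R$ is geometric with parameter $a$. Hence $\mathbf E\log R\le\log(1/a)$ and $\mathbf P(R>1)=1-a$.

Every distribution $\mu$ satisfies $1-\sum_y\mu(y)^2\le\frac12H(\mu)$ (Harremoës and Topsøe, 2001). Indeed, splitting an atom into masses $\alpha,\beta$ raises the left side by $2\alpha\beta$, and raises the entropy by $(\alpha+\beta)h(\frac\alpha{\alpha+\beta})\ge4\alpha\beta$. Averaging over both sentences and lists therefore gives
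$$\mathbf E\,\mathbb E\log R\le H(X_j\mid X_i),\qquad \mathbf E\,\mathbb E\,1_{R>1}\le\tfrac12H(X_j\mid X_i),\tag{3}$$
and symmetrically for $R'$.

**Small $\varepsilon$.** Take $u_1=1-\varepsilon$ and $u_r=\varepsilon/(r(r-1))$ for $r\ge2$. Then
$$-\log u_r\le2\varepsilon+1_{r>1}\log\tfrac1\varepsilon+2\log r .$$
By (2) and (3), $\mathbf E\mathcal L_{ij}-d_{ij}\le4\varepsilon+\frac12d_{ij}\log\frac1\varepsilon+d_{ij}$.

**Any $\varepsilon$.** Take $u_r=r^{-s}/\zeta(s)$ with $s=1+1/\varepsilon$, so that $\zeta(s)\le1+\varepsilon$. Then $\mathbf E\mathcal L_{ij}-d_{ij}\le d_{ij}/\varepsilon+2\log(1+\varepsilon)$.

In each case, average over edges and choose a sequence that does at least as well as the expectation. ∎

### A.2 Lower bounds on the mean price

Both examples use the hypercube graph on the languages $i\in\{0,1\}^L$. Define
$$\beta_{i,x}(j,y)=\Big(\sum_{w:\,w_j=y}Q_{i,x}(w)^2\Big)^{1/2}.$$
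By Cauchy–Schwarz, $\langle Q_{i,x},Q_{j,y}\rangle\le\beta_{i,x}(j,y)\,\beta_{j,y}(i,x)$. So the mean loss is at least $2\min_{i,x}\Lambda_{i,x}$, where
$$\Lambda_{i,x}=\frac1L\sum_{j\sim i}\mathbb E\big[-\log\beta_{i,x}(j,X_j)\ \big|\ X_i=x\big].$$
Fix $i,x$ and write $q=Q_{i,x}$.

**Small $\varepsilon$.** Let $L=\lceil2/\varepsilon\rceil$. Take $T$ uniform on $\{1,\dots,L\}$ and fair bits $Y_0,Y_1$, all independent, and set $X_i=(T,Y_{i_T})$. Every edge has ambiguity $2/L$.

Given $x$, one neighbour has two equally likely sentences, and the other neighbours' sentences are determined. Let $\nu\le\frac12$ be the smaller of the two values of $\beta$ for the exceptional neighbour. The corresponding part of $q$ has mass at least $\nu$, so
$$\|q\|_2^2\le\nu^2+(1-\nu)^2\le1-\nu .$$
Each other neighbour contributes at least $-\log\|q\|_2\ge\nu/2$. Using $t\ge\log t$,
$$\Lambda_{i,x}\ge\frac1{2L}\Big(\frac{L\nu}2+\log\frac1\nu\Big)\ge\frac1{2L}\log\frac L2 .$$
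The mean price is thus at least $\frac1L\log\frac L2-\frac2L\ge\frac\varepsilon2\log\frac1\varepsilon-2\varepsilon$.

**Large $\varepsilon$.** Let $L=\lfloor\varepsilon/2\rfloor$. For $1\le s\le L$, take uniform $s$-bit strings $Y_{s,0},Y_{s,1}$, all independent, and set $X_i=(Y_{s,i_s})_{s\le L}$. An edge in direction $s$ has ambiguity $2s$. Given $x$, that neighbour has $N=2^s$ equally likely sentences. Their values $\beta_1,\dots,\beta_N$ are Euclidean norms of disjoint parts of $q$.

Sort the entries of $q$ in decreasing order. For $t\ge0$, let block $t$ consist of the ranks $2^t\le r<2^{t+1}$, and let $m_t$ be its mass. Let $\beta_{c,t}$ be the norm of part $c$ within block $t$, so that $\sqrt{\beta_c}\le\sum_t\sqrt{\beta_{c,t}}$.

For $t\le s$, Cauchy–Schwarz over the block's $2^t$ entries gives $\sum_c\sqrt{\beta_{c,t}}\le(2^tm_t)^{1/2}$.

For $t>s$, each entry of the block is at most $2^{1-t}m_{t-1}$, so $\sum_c\beta_{c,t}^2\le4\cdot2^{-t}m_{t-1}^2$. Hölder's inequality then gives $\sum_c\sqrt{\beta_{c,t}}\le N^{3/4}(4\cdot2^{-t}m_{t-1}^2)^{1/4}$.

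Together,
$$N^{-1/2}\sum_c\sqrt{\beta_c}\ \le\ g_s:=3\sum_{t\ge0}2^{-|t-s|/4}\sqrt{m_t}.$$
Since $\sum_tm_t=1$ and $\sum_{n\in\mathbb Z}2^{-|n|/4}<12$, Young's convolution inequality gives $\sum_sg_s^2\le36^2$. Applying Jensen's inequality twice,
$$\Lambda_{i,x}\ge\frac1L\sum_{s=1}^L\big(s-\log g_s^2\big)\ge\frac{L+1}2+\log\frac L{36^2}.$$
The mean ambiguity is $L+1$, and $L\ge\varepsilon/4$. So the mean price is at least $2\log\varepsilon-25$. ∎

### A.3 Proof of chance-level agreement

We use Dold's theorem (Dold, 1983; Matoušek, 2003, Chapter 6): *for a prime $p$, there is no continuous $\mathbb Z_p$-equivariant map from an $r$-connected $\mathbb Z_p$-space to a finite free simplicial $\mathbb Z_p$-complex of dimension at most $r$.*

Set $\tau=(mp)^{-2}$, $n=p/\tau=m^2p^3$, $\delta=(\varepsilon/(4p))^6$, and $\xi=e^{2\pi\sqrt{-1}/p}$. The unit sphere $\mathbb S\subset\mathbb C^n$ is $(2n-2)$-connected, and $\mathbb Z_p$ acts on it by powers of $\xi$.

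**The system.** Take a $\delta$-net of $\mathbb S$ with at most $(3/\delta)^{2n}$ points. List each point twice to obtain $v_1,\dots,v_k$, and call the two copies *twins*. This $k$ has the claimed size.

Let $g$ be a standard complex Gaussian vector. Define $X_i$ as the unique $x\in\mathbb Z_p$ with $\arg(\xi^xv_i\cdot g)\in[0,2\pi/p)$, where the product is bilinear. Place sentence $(i,x)$ at the point $\xi^xv_i$. Different sentences of one language are more than $4\delta$ apart. Join two languages if they have sentences within distance $4\delta$. The graph is connected because the sphere is.

Suppose $(i,x)$ and $(j,x')$ are within $4\delta$. Put $Z=\xi^xv_i\cdot g$ and $Z'=\xi^{x'}v_j\cdot g$. If $X_i-x\ne X_j-x'$, then $Z$ and $Z'$ lie in different sectors of angle $2\pi/p$. In that case, either $|Z-Z'|\ge\sqrt\delta$ or $Z$ is within $\sqrt\delta$ of a sector boundary. The probability $\eta$ that $X_i-x\ne X_j-x'$ therefore satisfies
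$$\eta\le16\delta+2p\sqrt\delta\le(\varepsilon/(6p))^2 .$$
Fano's inequality gives $d_{ij}\le2h(\eta)+2\eta\log p\le\varepsilon$. Since $\xi g$ has the same law as $g$,
$$P(X_i=x+t,\ X_j=x'+t)=(1-\eta)/p\qquad\text{for every }t\in\mathbb Z_p.\tag{4}$$

**The topological step.** For $z\in\mathbb S$, let $\lambda_z$ be the distribution on sentences proportional to $(2\delta-\|z-\xi^xv_i\|)_+$. It is continuous in $z$, and $\lambda_{\xi z}(i,x+1)=\lambda_z(i,x)$. Given a model, define
$$f_z(w)=\sum_{i,x}\lambda_z(i,x)Q_{i,x}(w),\qquad e_z(w)=\sum_{i,x}\lambda_z(i,x)1_{w_i=x},$$
$$\varphi_z(w)=\big(f_z(w)-\tau\big)_+\big(e_z(w)-1/p\big)_+ .$$
We have $\sum_wf_z(w)=1$ and $\sum_{t\in\mathbb Z_p}e_{\xi^tz}(w)=1$. So the support of the vector $(\varphi_{\xi^tz}(w))_{t,w}$ has fewer than $p/\tau=n$ elements, and contains no full set $\mathbb Z_p\times\{w\}$.

The subsets of $\mathbb Z_p\times W$ with these two properties form a simplicial complex of dimension at most $n-2$. Shifting $t$ acts freely on it: as $p$ is prime, the support of a point fixed by a nonzero shift would contain a full set.

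If the vector never vanished, normalizing it would give an equivariant map from $\mathbb S$ to this complex, contrary to Dold's theorem. Hence we may fix $z$ with $\varphi_{\xi^tz}\equiv0$ for every $t$.

**A fractional moment.** Fix $t$ and draw sentences $s,s'$ independently from $\lambda_{\xi^tz}$. Abbreviate $f=f_{\xi^tz}$ and $e=e_{\xi^tz}$. Since $Q_s(w)=0$ unless $w$ contains $s$, Cauchy–Schwarz gives $(\mathbb E_s\sqrt{Q_s(w)})^2\le e(w)f(w)$. Moreover, $e(w)\le1/p$ whenever $f(w)>\tau$. Split the inner product at this threshold, and use subadditivity and concavity of the square root:
$$\mathbb E_{s,s'}\langle Q_s,Q_{s'}\rangle^{1/2}\le\Big(\sum_{f(w)\le\tau}f(w)^2\Big)^{1/2}+\sum_{f(w)>\tau}e(w)f(w)\le\sqrt\tau+\frac1p .$$

For $s=(i,x)$, write $s+t=(i,x+t)$, and define
$$K(s,s')=\frac1p\sum_t\langle Q_{s+t},Q_{s'+t}\rangle^{1/2}.$$
The mean of $K$ under $\lambda_z\otimes\lambda_z$ is at most $(1+1/m)/p$.

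**Finding an edge.** Twin sentences $s,s^*$ have equal weight, and $K(s,s^*)\le\frac12(K(s,s)+K(s^*,s^*))$. Replacing every diagonal pair $(s,s)$ by $(s,s^*)$ therefore does not raise the mean. So two distinct sentences $s,s'$ in the support of $\lambda_z$ have $K(s,s')\le(1+1/m)/p$.

These sentences are within $4\delta$, so they belong to distinct adjacent languages $i,j$. By (4) and Jensen's inequality,
$$\mathcal L_{ij}\ge-2(1-\eta)\log K(s,s')\ge2\log p-2\log(1+1/m)-\varepsilon.\qquad∎$$

### A.4 Lower bounds on the worst-edge price

**Parts (a) and (c).** With $m=1$, Theorem 2 gives price at least $2\log p-3$ using at most $2^{Cp^3\log(p/\varepsilon)}$ languages, for an absolute constant $C\ge1$.

If $\varepsilon\le D^{-3}$, take the largest prime $p\le(D/(2C))^{1/3}$. Then $\log(p/\varepsilon)\le2\log(1/\varepsilon)$, so the system has at most $k$ languages.

In general, $\log(p/\varepsilon)\le2\log p\cdot\log(1/\varepsilon)$, so we may take the largest prime $p\le(D/(2C\log D))^{1/3}$.

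Bertrand's postulate gives the stated bounds. If no such prime exists, then $D$ is bounded and $\Psi\ge0$ suffices.

**Part (b).** Put $n=\lfloor\log k\rfloor+1$ and $\delta=\min(\varepsilon^2/16,\,1/\log n)$. We show that $\Psi\ge\log(\delta^2n)-5$. This implies (b), since $D\le n\le2D\log(1/\varepsilon)$. We may assume $\delta^2n>8$.

The languages are the antipodal pairs $\{v,-v\}\subset\{\pm1\}^n$, and the members of a pair are its two sentences. Draw a uniform coordinate and an independent uniform sign. Each language reports its member having that sign in that coordinate.

Join two languages if they have members $v,v'$ within Hamming distance $\delta n$. The graph is connected because $\delta n\ge1$. The pairs $(v,v')$ and $(-v,-v')$ each occur with probability at least $(1-\delta)/2$, so the ambiguity is at most $2h(\delta)\le\varepsilon$.

Given a model, put $\tau=4/(\delta^2n)$ and $H_v=\{w:Q_v(w)>\tau\}$. Then $|H_v|<1/\tau$ and $H_v\cap H_{-v}=\emptyset$. As in the usual proof of the lemma of Hansel (1964), take a uniformly random subset $U\subseteq W$ and set
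$$A=\{v:\ H_v\subseteq U,\ H_{-v}\cap U=\emptyset\}.$$
For some $U$, the density of $A$ is at least $2^{-2/\tau}>e^{-\delta^2n/2}$.

If two subsets of the cube are at distance $\Delta$, one of them has density at most $e^{-\Delta^2/(2n)}$. This follows from the bounded differences inequality (McDiarmid, 1989), applied to the distance from one of the sets. Hence some $v\in A$ and $v'\in-A$ are within $\delta n$, and
$$H_v\cap H_{v'}=H_{-v}\cap H_{-v'}=\emptyset .$$
If $v=v'$, then $H_v=H_{-v}=\emptyset$, and we replace $v'$ by any neighbour of $v$ in the cube.

Both $\langle Q_v,Q_{v'}\rangle$ and $\langle Q_{-v},Q_{-v'}\rangle$ are now at most $2\tau$. That edge has loss at least $(1-\delta)\log(\delta^2n/8)\ge\log(\delta^2n)-4$. Subtracting the ambiguity finishes the proof. ∎

### A.5 Upper bounds on the worst-edge price

Put $\theta=\max(2,\varepsilon^{-1/4})$ and $\rho=1/(2\theta^2)\le\frac18$. Call a pair of sentences on an edge *close* if $a,b\ge1-\rho$. Any other pair has $\sigma\ge\rho$, so these pairs have total probability at most $\varepsilon/\rho\le8\sqrt\varepsilon$.

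**Lemma 2.** *Let $M\ge1$, and let $t\ge1$ be an integer. On each edge, let $F$ consist of the pairs that are not close, together with the close pairs satisfying $P(x),P(y)\le1/M$. There are label vectors such that, on every edge,*
$$\mathbb E\big[-1_F\log\langle q_{i,X_i},q_{j,X_j}\rangle\big]\le P(F)\log t+O\Big(1+\frac D{Mt}+\frac{\sqrt\varepsilon\log k}t\Big).$$

*Proof.* In each round $r=1,2,\dots$, draw a fresh i.i.d. sequence from $P$. A sentence takes the label consisting of $r$ and the index of the first tuple containing it. It gives this label weight $t/((t+r-1)(t+r))$. These weights sum to one.

A round *succeeds* for $(x,y)$ if their labels coincide. This has probability $\gamma=ab/(a+b-ab)\ge ab$. Let $T\ge t$ be the round of the $t$-th success. The pair shares $t$ labels, each of weight at least $t/(2T)^2$, so
$$-\log\langle q_{i,x},q_{j,y}\rangle\le\log t+4+4\log(T/t).\tag{5}$$
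We bound the last term on a fixed edge.

*Pairs that are not close.* We have $\log(T/t)\le\sigma+\log(\gamma T/t)$. The rising factorial moments of the negative binomial law give
$$\mathbf E(\gamma T)^t\le t(t+1)\cdots(2t-1)\le(2t)^t .$$
If there are such pairs, let $Y=\mathbb E[\log(\gamma T/t)\mid\text{not close}]$. By Jensen's inequality, $\mathbf E\,2^{tY}\le2^t$. Thus $Y\le1+\log(4k^2)/t$, except with probability $1/(4k^2)$. These pairs then contribute $O(1+\sqrt\varepsilon\log k/t)$ to $\mathbb E[1_F\log(T/t)]$.

*Close pairs in $F$.* On the fixed edge, each sentence belongs to at most one close pair. Say that $x$ *misses* in a round if the first tuple containing $x$ does not contain its partner $y$. This has probability at most $\rho$. Define
$$N_x=\sup_{n\ge0}\big(3\cdot\#\{\text{misses of }x\text{ in rounds }1,\dots,n\}-n\big),$$
and define $N_y$ likewise. A round in which neither sentence misses succeeds. Consequently $T\le3t+N_x+N_y$, and $\log(T/t)\le2+(N_x+N_y)/t$.

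Since $\rho\theta^2+\theta^{-1}\le1$, raising $\theta$ to the bracketed expression gives a nonnegative supermartingale. The maximal inequality yields $\mathbf P(N_x\ge n)\le\theta^{-n}$, and so $\mathbf E\,\theta^{N_x/2}\le4$.

The first tuples containing different sentences of one language are independent. Hence so are the variables $N_x$ for $x\in S_i$. Let $V=\sum P(x)N_x$, summed over the sentences of language $i$ in close pairs in $F$. As $MP(x)\le1$, concavity gives
$$\mathbf E\,\theta^{MV/2}\le\prod_x4^{MP(x)}\le4^M .$$
Except with probability $1/(4k^2)$, we therefore have
$$V\le\frac{2(2M+\log(4k^2))}{M\log\theta}=O(1+D/M).$$
The same holds for language $j$. The close pairs then contribute $O(1+D/(Mt))$.

There are three exceptional events per edge, with total probability at most $3/8$ over all edges. Choose an outcome that avoids them and apply (5). ∎

**Part (a).** Take $M=1$ and $t=\lceil D\rceil$. Then $F$ contains every pair, and $\sqrt\varepsilon\log k/t\le\sqrt\varepsilon\log(1/\varepsilon)=O(1)$.

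**Part (c).** Take $M=D^{1/3}$ and $t=\lceil D^{2/3}\rceil$. By (a), we may assume that $D$ exceeds any fixed constant. Since $\varepsilon\le D^{-3}$,
$$M\sqrt\varepsilon\log k\le\varepsilon^{1/18}\log(1/\varepsilon)<\tfrac1{16}.\tag{6}$$
Lemma 2 handles $F$ at cost $P(F)\log t+O(1)$. Every remaining pair is close, and both of its sentences have probability at least $1/(2M)$. Call sentences of such probability *frequent*. We build a second set of labels for them.

*Clustering.* We use ball growing (Awerbuch, 1985; Linial and Saks, 1993). Each phase has its own colour and starts with all uncoloured languages active. Pick an active centre, and let $B_r$ be its ball of radius $r$ in the active subgraph. Take the least $r$ with $|B_{r+1}|\le(1+\sqrt\varepsilon)|B_r|$. Colour $B_r$, call it a cluster, and deactivate $B_{r+1}$. Repeat until nothing is active.

Each radius is at most $\log k/\sqrt\varepsilon$. Each phase leaves at most a $\sqrt\varepsilon$ fraction of its languages uncoloured, so at most $2D+1$ colours are used. Adjacent languages of the same colour lie in the same cluster. By (6) and the triangle inequality, each language has ambiguity below $1/(16M)$ with its centre.

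*Numbering.* Every frequent sentence $x$ has a unique *representative* $z$ in its centre's language with $P(z\mid x),P(x\mid z)\ge\frac78$. Otherwise $\sigma\ge\frac18$ whenever $x$ occurs, and the ambiguity with the centre would be at least $1/(16M)$. Representatives have probability at least $1/(4M)$, and different sentences of one language have different representatives.

If $x,y$ are a close pair of frequent sentences within one cluster and $z$ represents $x$, then
$$P(y,z)\ge\tfrac34P(x)\ge\tfrac{21}{32}P(y).$$
So $z$ also represents $y$.

Choose a prime $p\in[4M,8M]$. In each cluster, number the representatives by distinct elements of $\mathbb F_p$. Each frequent sentence inherits the number of its representative.

*Joining the clusters.* We use a standard product of orthogonal arrays. Since $p^3\ge2D+1$, we can encode the colours as distinct vectors $c\in\mathbb F_p^3$. The labels are the triples $(\ell,\alpha,\beta)\in\{1,2,3\}\times\mathbb F_p^2$. A frequent sentence with colour $c$ and number $\nu$ is uniform on the $3p$ labels satisfying
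$$\alpha+\beta c_\ell=\nu .$$
Other sentences receive the zero vector. Supports within a language are disjoint.

Consider a pair outside $F$. If its two colours are equal, its sentences have the same number and share all their labels. If the colours differ in coordinate $\ell$, the two linear equations have a common solution. In either case, the inner product is at least $1/(9p^2)$.

Finally, give weight $\frac12$ to these labels and weight $\frac12$ to those of Lemma 2. On every edge,
$$\mathcal L_{ij}\le P(F)\log t+(1-P(F))\log(9p^2)+O(1)=\tfrac23\log D+O(1).\qquad∎$$

### A.6 Trees, rare sentences and stars

**Proof of Theorem 4(a).** Add dummy sentences so that every language has $N$ sentences. For each sentence and each neighbouring language, order that language's sentences by decreasing conditional probability. Break ties arbitrarily, and use any order when the given sentence is a dummy.

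A label is a family $(x_i,r_i)_i$ such that, for every directed edge $i\to j$, the sentence $x_j$ has rank $r_i$ given $x_i$. Each edge gives bijections
$$(x_i,r_i)\leftrightarrow(x_i,x_j)\leftrightarrow(x_j,r_j).$$
On a tree, each pair $(x,r)$ at a vertex therefore extends to exactly one label. Let $x$ give that label weight $u_r$.

Now (2) holds with $R,R'$ equal to the two ranks. We have $R\le1/a$, and
$$P(R>1\mid x)=1-\max_yP(y\mid x)\le1-\sum_yP(y\mid x)^2 .$$
So (3) holds with no randomness in the model, and the calculations of Appendix A.1 apply to every edge. ∎

**Proof of Theorem 4(b).** Use the random lists of Appendix A.1 with $u_r=r^{-s}/\zeta(s)$. For an ordered pair $(i,j)$ and $x\in S_i$, put $Y_x=\mathbb E[\log(aR)\mid X_i=x]$.

The variable $Y_x$ depends only on the tuples in the list of $x$, so these variables are independent. Since $\mathbf E[aR]=1$, Jensen's inequality gives $\mathbf E\,2^{Y_x}\le1$. As $P(x)\le p_*$, it follows that
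$$\mathbf E\,2^{\sum_xP(x)Y_x/p_*}\le1 .$$
Hence $\mathbb E\log R\le H(X_j\mid X_i)+2p_*\log k$, except with probability $k^{-2}$. Some outcome satisfies this for all $k(k-1)$ ordered pairs, and (2) gives the result. ∎

**Proof of Proposition 1.** For the upper bound, use the tree labels above. A hub sentence $x$ uses the weights $P(R=r\mid X_0=x)$, and each leaf sentence uses its sorted true conditional probabilities. The mean loss is at most
$$H(R\mid X_0)+H(X_0\mid X_J,J).\tag{7}$$

For the lower bound, fix a model and a hub sentence $x$. Let $q_1\ge q_2\ge\cdots$ be the entries of $Q_{0,x}$, and put $m_j(y)=\max\{Q_{0,x}(w):w_j=y\}$. Then
$$\langle Q_{0,x},Q_{j,y}\rangle\le m_j(y)\,Q_{j,y}(w_0=x).$$
For fixed $j$, these maxima are attained at different tuples, so the $r$-th largest is at most $q_r$. By the rearrangement inequality and then Gibbs' inequality,
$$\mathbb E[-\log m_J(X_J)\mid X_0=x]\ge\mathbb E[-\log q_R\mid X_0=x]\ge H(R\mid X_0=x).$$
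By Gibbs' inequality again, the factor $Q_{j,y}(w_0=x)$ contributes at least $H(X_0\mid X_J,J)$ to the mean loss. Thus (7) is the optimal mean loss.

The mean ambiguity is $H(R\mid X_0,J)+H(X_0\mid X_J,J)$. Subtracting it from (7) leaves $I(J;R\mid X_0)$. ∎
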